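# Loss and recovery of fluctuation-driven firing in strongly coupled conductance-based neurons with a passive dendrite

Claude

*Autonomous unpublished manuscript*

**Abstract.** In point neurons with $K$ instantaneous conductance-based synapses, fluctuations can drive firing at strong coupling if synaptic efficacy is of order $1/\log K$. Strong coupling also shortens the length constant of dendrites, and we ask whether this state survives in a neuron that has one. We study a soma attached to a passive cable with spatially uniform Poisson input, without diffusion approximation. If all synapses are instantaneous and dendritic, no efficacy works. At fixed input rates the variance of the somatic potential is at most of order $K^{-1/3}$, this order is attained, and the firing rate at a fixed distance from threshold is exponentially small in $K^{1/3}$. For dendritic efficacy $a$ with $aK\to\infty$, irregular firing away from threshold is restored by order $\sqrt{aK}\log(aK)$ instantaneous inhibitory synapses on the soma, each with efficacy of order $1/\log(aK)$. The mean-field network response then remains sublinear in the strong coupling limit. It follows a square-root law at large inputs below saturation, and persists without input if dendritic inhibition is weak enough. Finally, we compute the decay exponent of the variance for point-like dendritic synapses with a common efficacy $K^{o(1)}$ and duration $K^{-\beta}$, $0\le\beta<2$. It vanishes exactly when $1/2\le\beta\le2/3$.

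## I. Introduction

Cortical neurons fire irregularly although they sum a large number $K$ of inputs [1]. With current-based synapses of efficacy $1/\sqrt K$, this is explained by a cancellation of excitation and inhibition, which leaves fluctuations to trigger spikes [2,3]. Synaptic conductances shunt these fluctuations. Sanzeni, Histed and Brunel showed that, for instantaneous synapses, an efficacy of order $1/\log K$ compensates for the shunt [4]. The mean potential then stays at a finite distance from threshold, firing is irregular, and the network response is linear. Exact shot-noise calculations [5] and recent network simulations [6] have since shown that input synchrony is another way to maintain fluctuations.

These studies describe the neuron as a single compartment. However, the conductance that shortens the membrane time constant also shortens the dendritic length constant [7,8]. In the limit studied in [4] both tend to zero, so that a neuron with a dendrite of any fixed size is no longer isopotential. Dendrites have been proposed to account for the subthreshold statistics of cortical cells [9], and the response of cables to stochastic conductances has been computed in Gaussian approximations [10,11]. To our knowledge, it has not been asked which scaling of synapses, if any, lets fluctuations drive such a neuron when $K$ is large.

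Here we answer this question for a soma with a passive dendrite and uniform Poisson input. For instantaneous dendritic synapses no scaling does: the standard deviation of the somatic potential is at most of order $K^{-1/6}$. We then show that a vanishing fraction of inhibitory synapses, placed on the soma, restores the logarithmic mechanism, and that the resulting network response is sublinear. Last, we show that synapses of finite duration, with equal efficacies $K^{o(1)}$, avoid a power-law suppression of fluctuations only in a window of durations. Single neuron results are proved for the full shot-noise dynamics. Network results concern the usual mean-field equation, in which inputs are Poisson.

## II. Model of neurons and networks with a dendrite

**Membrane potential dynamics.** Time and distance are measured in units of the resting time constant and length constant. The soma is at $x=0$, and the dendrite occupies $0<x\le1$ and has a sealed end. Between synaptic events, the potential $V(x,t)$ and its somatic value $v(t)=V(0,t)$ obey

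$$\partial_tV=\partial_x^2V-V,\qquad \dot v=\rho\,\partial_xV(0^+,t)-v, \tag{1}$$

where $\rho>0$ is the ratio of dendritic to somatic capacitance [7]. The excitatory reversal potential is 1, and those of leak and inhibition are 0. Hence $0\le V\le1$.

**Instantaneous synapses.** A dendritic event produces the change

$$V(x)\to[1-\phi(x)]V(x)+\phi_E(x),\qquad \phi=\phi_E+\phi_I\le1,\quad x>0, \tag{2}$$

with $\phi_E,\phi_I\ge0$. A conductance pulse $h(x)\delta(t)$ gives $\phi=1-e^{-h}$, so the constraint $\phi\le1$ does not restrict its strength.

Events form a Poisson process with a finite rate measure $\Pi$ on pairs $(\phi_E,\phi_I)$. We assume that the input is uniform, i.e. that the effective conductances $G_A=\int\phi_A(x)\,d\Pi$, $A=E,I$, do not depend on $x$. One event may represent the simultaneous activation of any number of synapses.

In the case of *independent synapses*, each event has a single type, and its profile is a translate of a compactly supported function $\varphi_E$ or $\varphi_I$. Translations occur at rates $Kr_E$ and $\gamma Kr_I$ per unit length of the real line, where $r_E$ and $r_I$ are the presynaptic rates. Only the part of a profile lying on the dendrite acts. The efficacies are $\int\varphi_E=a$ and $\int\varphi_I=ga$, so that $G_E=aKr_E$ and $G_I=g\gamma aKr_I$.

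**Firing and network activity.** When $v$ reaches the threshold $\theta<1$, the whole neuron is reset to $V_r\in[0,\theta)$ and held there for a time $\tau_{rp}>0$. If $T$ is the subsequent passage time to threshold, the firing rate is $\nu=1/(\tau_{rp}+\mathbb ET)$. As in [4], the rate of a network with external input $\nu_X$ is determined self-consistently by

$$r_E=\nu_X+\nu,\qquad r_I=\nu. \tag{3}$$

We write $\bar v$ and $\sigma_V^2$ for the stationary mean and variance of the *free* somatic potential, obtained by removing the threshold.

**Effective parameters.** With $G=G_E+G_I$, we define

$$\mu=\frac{G_E}{1+G},\qquad \lambda=\frac1{\sqrt{1+G}},\qquad Y=\frac\rho\lambda\tanh\frac1\lambda,\qquad u(x)=\frac{\cosh[(1-x)/\lambda]}{\cosh(1/\lambda)}. \tag{4}$$

These are the equilibrium potential, length constant, input conductance and attenuation profile of the dendrite. The first coincides with the equilibrium potential of the point neuron. Without somatic synapses $\bar v=\mu Y/(1+Y)$, which differs from $\mu$ by $O(\lambda)$.

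## III. A bound on the fluctuations generated by instantaneous dendritic synapses

In a point neuron, stronger synapses give larger fluctuations. With a dendrite, the soma communicates only with a segment of length $\lambda$. An instantaneous event can at most bring this segment to a reversal potential, and so delivers a charge of at most $\rho\lambda$. Increasing $a$ shortens the segment, and eventually *reduces* the effect of each event.

This effect is measured by

$$q=\rho\,\sup\int_0^1u(x)\phi(x)\,dx\le\rho\lambda,$$

where the supremum is over the events that can occur. The following result is proved in Appendix A. Its constants $c,C>0$ depend only on $\rho$.

**Result 1.** *Consider instantaneous, uniform dendritic input, with no synapses on the soma.*

*(i) The variance satisfies $\sigma_V^2\le q$. If $\delta=\theta-\max(\mu,V_r)>0$, then*

$$\nu\le C\delta^{-4}\exp\left(-\frac{\delta^2}{24q}\right). \tag{5}$$

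*(ii) For independent synapses with any efficacies and profiles,*

$$q\le\rho\,n^{-1/3},\qquad n=K\min(r_E,\gamma r_I). \tag{6}$$

*(iii) If $\varphi_E$ and $\varphi_I$ are rectangles of width $\ell$ and heights $b$ and $gb$, then*

$$c\,\mu(1-\mu)^2\,b\min(\ell,\lambda)\le\sigma_V^2\le\rho\max(1,g)\,b\min(\ell,\lambda). \tag{7}$$

Since $a=b\ell$, Eq. (7) reproduces the point neuron law $\sigma_V^2\sim a$ as long as synapses are narrower than the length constant. At fixed $b$ and fixed positive rates, the variance peaks when $\ell\sim\lambda$, which gives

$$a\sim K^{-1/3},\qquad \sigma_V^2\sim K^{-1/3}.$$

The exponent in Eq. (6) is therefore optimal. The choice $a\sim1/\log K$ lies far beyond the peak and gives $\sigma_V^2=O(\sqrt{\log K/K})$.

Synchrony does not help at a given effective conductance. In a point neuron, large synchronous events give a variance of order one at any $G$. Here $\sigma_V^2\le\rho/\sqrt{1+G}$ for every distribution of simultaneous activations.

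Result 1 also constrains networks with independent synapses and fixed $\gamma>0$. If the solution of Eq. (3) stays bounded away from zero, then $n$ is of order $K$, and Eqs. (5) and (6) force

$$\theta-\mu\le O\big(K^{-1/6}\sqrt{\log K}\big) \tag{8}$$

for every dependence of $a$ and $g$ on $K$. A network with only instantaneous dendritic synapses thus cannot remain active with $\mu$ at a finite distance below threshold.

## IV. Somatic inhibition restores irregular activity and makes the response sublinear

Pyramidal cells receive excitation on their dendrites, and a small part of their inhibition on the soma [12]. We therefore add $K_S$ somatic synapses to independent dendritic synapses with fixed $g\gamma\ge0$. Somatic events are Poisson with rate $K_Sr_I$, and each produces $v\to e^{-a_S}v$.

Let $H=\sqrt{aK}\to\infty$. In Appendix B we show that the dendrite then acts as a noiseless conductance $Y$, of order $H$, with reversal potential $\mu$. The somatic potential stays close to the solution of

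$$\dot{\tilde v}=Y(\mu-\tilde v),\qquad \tilde v\to e^{-a_S}\tilde v\ \text{ at somatic events}. \tag{9}$$

If $a_SK_S/H\to0$ at rates of order one, the mean of $\tilde v$ tends to $\mu$, a level that $\tilde v$ cannot cross from below. Firing away from threshold therefore requires $a_SK_S$ to be at least of order $H$. We take

$$a_S\log H\to B_0,\qquad \frac{a_SK_S}{\rho H}\to\omega,\qquad 0<B_0,\omega<\infty. \tag{10}$$

Thus $K_S\sim\sqrt{aK}\log(aK)$, which is a vanishing fraction of $K$ when $a$ is bounded. In this limit, $\mu$ and the ratio $\kappa=a_SK_Sr_I/Y$ of somatic to dendritic conductance become

$$\mu=\frac{r_E}{r_E+g\gamma r_I},\qquad \kappa=\frac{\omega r_I}{\sqrt{r_E+g\gamma r_I}}. \tag{11}$$

Spikes are triggered by rare lulls in somatic inhibition. Their frequency is controlled by the barrier

$$B(\kappa,\vartheta)=\int_0^\infty\log^+\!\big[\vartheta(1+\kappa\psi(z))\big]dz,\qquad \psi(z)=\frac{1-e^{-z}}z, \tag{12}$$

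evaluated at $\vartheta=\theta/\mu$, where $\log^+=\max(\log,0)$.

**Result 2.** *Assume instantaneous synapses, $H\to\infty$ and Eq. (10). Let $\nu_X>0$, or let $\nu_X=0$ and $\theta(1+g\gamma)<1$.*

*(i) Equations (3) and (11), together with*

$$B(\kappa,\theta/\mu)=B_0, \tag{13}$$

*have a unique solution $\nu_*>0$. This solution increases strictly with $\nu_X$, while $\nu_*/\nu_X$ decreases strictly. As $\nu_X\to\infty$, $\nu_*/\sqrt{\nu_0\nu_X}\to1$, where $\nu_0=(\kappa_0/\omega)^2$ and $B(\kappa_0,\theta)=B_0$.*

*(ii) If $\nu_*<1/\tau_{rp}$, the self-consistency condition for the full neuron has solutions converging to $\nu_*$. For $\nu_X>0$, every sequence of solutions converges to $\nu_*$. For $\nu_X=0$, every sequence bounded away from zero does.*

*(iii) Along these solutions, $T/\mathbb ET$ converges to a unit exponential variable, with all its moments. The coefficient of variation (CV) of interspike intervals and the free potential satisfy*

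$$\mathrm{CV}\to1-\tau_{rp}\nu_*,\qquad \bar v\to\frac\mu{1+\kappa}<\theta,\qquad \frac{\sigma_V^2}{a_S}\to\frac{\kappa\mu^2}{2(1+\kappa)^3}. \tag{14}$$

Equation (14) recovers the characteristic features of the state found in [4]: irregular firing, a finite distance from threshold, and fluctuations that decay only logarithmically. No particular scaling of the dendritic efficacy is needed, as long as $aK\to\infty$.

The network response, however, is different. Somatic conductance grows in proportion to the presynaptic rate, whereas the dendritic input conductance grows as its square root. Without dendritic inhibition, Eq. (13) fixes $\kappa=\kappa_0$, and

$$\nu_*=\frac{\nu_0+\sqrt{\nu_0^2+4\nu_0\nu_X}}2. \tag{15}$$

At $\nu_X=0$ the silent state coexists with an irregular state of rate $\nu_0$. This rate can be made as low as desired by increasing $\omega$, and the state exists on an open set of parameters.

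## V. Effect of synaptic duration

The argument of Sec. III relies on each event being over before its charge has spread. We now consider point-like dendritic synapses that stay open for a time $\tau_S$, with no somatic synapses:

$$\partial_tV=\partial_x^2V-V+\frac a{\tau_S}\sum_k\mathbf 1_{[t_k,t_k+\tau_S]}(t)\,\delta(x-y_k)\,(E_k-V). \tag{16}$$

The points $(t_k,y_k)$ are Poisson on $\mathbb R\times(0,1)$ with density $K(r_E+\gamma r_I)$. Independently for each pulse, $E_k=1$ with probability $f=r_E/(r_E+\gamma r_I)$, and $E_k=0$ otherwise. The two types have the same efficacy and duration.

**Result 3.** *Fix $r_E,\gamma r_I>0$. Let $a=K^{o(1)}$ and $\tau_S=K^{-\beta+o(1)}$, with $0\le\beta<2$. Then $\bar v\to f$ and $\sigma_V^2=K^{-\alpha+o(1)}$, where*

$$\alpha=\begin{cases}1/2-\beta,&0\le\beta\le1/2,\\[2pt] 0,&1/2\le\beta\le2/3,\\[2pt] 3\beta/4-1/2,&2/3\le\beta<2.\end{cases} \tag{17}$$

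*If moreover $a\to0$ and $\beta\notin[1/2,2/3]$, then for every $\delta>0$ the stationary probability that the free potential exceeds $f+\delta$ decays faster than any power of $K$.*

The proof is in Appendix C, and the three regimes have a simple interpretation. Slow synapses outlast the memory of the soma, so their contributions are averaged. Fast synapses saturate locally, and those close enough to charge the soma directly are rarely active. In the intermediate window, these proximal pulses supply a substantial part of the input conductance and behave like somatic synapses.

At fixed $\tau_S$, the variance is $K^{-1/2+o(1)}$, much larger than the value $1/K$ of the point neuron [4]. On the other hand, the point neuron avoids a power-law decay only for $\beta\ge1$, where $\tau_S$ is at most comparable to its effective time constant. The favorable ranges of the two models do not overlap. Table I summarizes the results.

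| Model | Synaptic duration | $\sigma_V^2$ | Mean-field network state |
|---|---|---|---|
| Point neuron [4] | 0 | $\sim a\sim1/\log K$ | Irregular, away from threshold, linear response |
| Dendritic synapses | 0 | $O(K^{-1/3})$ for any $a$ | Active only if $\mu\ge\theta-o(1)$ |
| Somatic inhibition added, Eq. (10) | 0 | $\sim1/\log(aK)$ | Irregular, away from threshold, sublinear response |
| Point neuron [4] | Fixed | $\sim1/K$ | Bursting, close to threshold |
| Dendritic synapses, Eq. (16) | $K^{-\beta}$ | $K^{-\alpha+o(1)}$ | Not analyzed |

**Table I.** Fluctuations and network states at strong coupling.

## VI. Discussion

We have shown that the location of synapses determines whether fluctuations can drive a strongly coupled neuron. With instantaneous synapses, a passive dendrite sets a ceiling on somatic fluctuations that no efficacy can lift. The logarithmic scaling of [4] reappears as a property of a small population of somatic synapses. In the resulting state, the dendrite provides the drive and somatic inhibition provides the noise.

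The square-root dependence of a cable's input conductance on its membrane conductance is classical [7]. Abbott used dendritic shunting to obtain low-rate activity in firing rate models [13], and self-sustained activity has been simulated in networks of conductance-based point neurons [14]. Result 2 derives a sublinear response and a self-sustained state together with the spike statistics, and shows that they survive at arbitrarily strong coupling. In balanced networks, nonlinear responses in this limit have been obtained from short-term plasticity [15] or from the silencing of populations [16]. Neither is needed here.

The results have several limitations. They describe a limit: the reduction to Eq. (9) requires $\rho\lambda\ll1$, which cells with large dendritic trees and moderate conductances need not satisfy. The dendrite is passive and uniformly innervated, and slow input correlations, such as those in [6], are not covered. We have not studied the dynamical stability of the mean-field states. Inside the window $1/2\le\beta\le2/3$, we have determined the exponent of the variance but not the firing rate.

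Within these limits, the model makes two predictions. Strengthening brief dendritic synapses should first increase and then decrease somatic variability. Moving inhibition from the dendrite to the soma should make the population response sublinear while firing remains irregular.

## Appendix A: Calculations for instantaneous dendritic synapses

### 1. Response to a somatic impulse

Let $\langle\cdot,\cdot\rangle$ be the scalar product for the capacitance measure $\delta_0+\rho\,dx$. Define $\mathcal Ah=h''$ for $x>0$ and $\mathcal Ah(0)=\rho h'(0^+)$, with $h'(1)=0$. Integration by parts shows that $\mathcal A$ is symmetric.

Set $\mathcal A_G=\mathcal A-1-G\mathbf 1_{x>0}$. The semigroup $S_t=e^{t\mathcal A_G}$ is symmetric and preserves positivity. With $p(t,\cdot)=S_t\mathbf 1_{\{0\}}$, we have $(S_th)(0)=\langle p(t,\cdot),h\rangle$.

For $z\ge0$, let $u_z$ and $Y_z$ be given by Eq. (4) with $\lambda^{-2}$ replaced by $\lambda^{-2}+z$. Direct substitution gives

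$$(\mathcal A_G-z)u_z=-(1+z+Y_z)\mathbf 1_{\{0\}}. \tag{A1}$$

In particular $S_tu\le u$. Since $\mathbf 1_{\{0\}}\le u$, we obtain

$$0\le p(t,x)\le u(x),\qquad \int_0^\infty e^{-zt}p(t,x)\,dt=\frac{u_z(x)}{1+z+Y_z}. \tag{A2}$$

We will also use $\rho\int_0^1u=\lambda^2Y\le\rho\lambda$.

By the spectral theorem, $p(t,0)=\int e^{-t\xi}\,\pi(d\xi)$ for a probability measure $\pi$ on $[0,\infty)$. The inequality $1-e^{-h\xi}\le2h\xi/(1+h\xi)$ and Eq. (A2) at $z=1/h$ give, for $t\le h$,

$$1-p(t,0)\le2h(1+Y_{1/h})\le2h+2\rho\sqrt{h^2/\lambda^2+h}. \tag{A3}$$

### 2. Upper bound on the variance

Start the free dynamics from a deterministic state. The mean obeys $\partial_t\bar V=\mathcal A_G\bar V+G_E\mathbf 1_{x>0}$. For fixed $t$ and $s\le t$, Duhamel's formula gives

$$M_s:=\mathbb E[v(t)\mid\mathcal F_s]=\bar V(0,t)+\int_0^s\!\!\int J\,d\tilde N,\qquad J=\rho\int_0^1p(t-s',x)\,[\phi_E-\phi V(x,s'^-)]\,dx.$$

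Here $\mathcal F_s$ is the input history, $s'$ is the time of an event, and $\tilde N$ is the compensated Poisson measure of events.

Since $0\le V\le1$, we have $|J|\le w(t-s',\phi)$, where $w(t,\phi)=\rho\int p(t,x)\phi(x)\,dx$. By Eq. (A2),

$$w\le q,\qquad \int_0^\infty\!\!\int w\,d\Pi\,dt=\frac G{1+G}\,\frac Y{1+Y}\le1.$$

The jumps of $M$ and its predictable quadratic variation are therefore both at most $q$, and so $\operatorname{Var}v(t)\le q$. The leak contracts differences between solutions by a factor $e^{-t}$. Hence the stationary law exists and is reached as $t\to\infty$, which proves $\sigma_V^2\le q$.

For independent synapses, put $a_+=\max(a,ga)$. Then $G\ge na_+$, and

$$q\le\rho\min(a_+,\lambda)\le\rho\,a_+^{1/3}\lambda^{2/3}\le\rho\,n^{-1/3}.$$

This is Eq. (6). For rectangular profiles, $\int u\phi\le\max(1,g)\,b\min(\ell,\lambda)$, which is the upper bound in Eq. (7).

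### 3. Upper bound on the firing rate

Freedman's inequality [17] states that a martingale with jumps at most $q_1$ and predictable quadratic variation at most $q_2$ ever exceeds its initial value by $d$ with probability at most $\exp[-d^2/(2q_2+2q_1d/3)]$. For $M$ and $d\le1$, this probability is at most $e^{-d^2/(3q)}$.

Start from $V=V_r$. The constant $\max(\mu,V_r)$ is a supersolution of the equation for the mean, so $M_0\le\theta-\delta$.

Take $h=c_1\delta^2\lambda$, with $c_1(\rho)$ small enough that Eq. (A3) gives $p(t',0)\ge1-\delta/2$ for $t'\le h$. By positivity, $M_s\ge p(t-s,0)v(s)$. If $t-h<T\le t$, it follows that $M_T\ge\theta-\delta/2\ge M_0+\delta/2$.

Each time interval of length $h$ thus contains $T$ with probability at most $\varepsilon=e^{-X/12}$, where $X=\delta^2/q$. Therefore

$$\mathbb ET\ge h\sum_{j\ge1}(1-j\varepsilon)_+\ge\frac h2\big(e^{X/12}-1\big)\ge\frac{hX}{24}\,e^{X/24}.$$

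Since $q\le\rho\lambda$, we have $hX\ge c_1\delta^4/\rho$. This proves Eq. (5).

### 4. Lower bound on the variance

Start from $V=0$, so that $\bar V\le\mu$ at all times. For an excitatory event, $\mathbb EJ\ge(1-\mu)w$. The martingale isometry and Jensen's inequality give

$$\sigma_V^2\ge(1-\mu)^2\,Kr_E\int dy\int_0^\infty w\big(t,\varphi_E(\cdot-y)\big)^2dt.$$

Take $z=1/\lambda$. Then $u_z\ge e^{-\sqrt2}$ on $[0,\lambda]$, and $1+z+Y_z\le C/\lambda$. By the Cauchy–Schwarz inequality and Eq. (A2),

$$\int_0^\infty w^2dt\ge2z\Big(\int_0^\infty e^{-zt}w\,dt\Big)^2\ge c\lambda\Big(\int_0^\lambda\phi\,dx\Big)^2.$$

A rectangle of width $\ell$ overlaps $[0,\lambda]$ by at least $\min(\ell,\lambda)/2$ for a set of positions of measure $\max(\ell,\lambda)$. Hence

$$\sigma_V^2\ge c(1-\mu)^2\,Kr_E\,b^2\ell\lambda^2\min(\ell,\lambda).$$

The identity $Kr_Eb\ell\lambda^2=\mu$ completes the proof of Result 1.

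## Appendix B: Calculations with somatic inhibition

Limits are taken along sequences in which $r_E$ has a positive finite limit and $r_I$ has a finite limit. Thus $Y$ and $1/\lambda$ are of order $H$. We use the same symbols for $\mu,\kappa$ and their limits, and constants may depend on these limits.

### 1. Reduction to the soma

Start the free neuron from any state, and set $\tilde v(0)=v(0)$. Define $Z=\langle u,V\rangle=v+U$, where $U=\rho\int uV\,dx\in[0,\rho\lambda]$. Equation (A1) gives

$$dZ=[Y\mu-(1+Y)v]\,dt-(1-e^{-a_S})v\,dN_S+d\mathcal M,$$

where $N_S$ counts somatic events. The martingale $\mathcal M$ collects the compensated dendritic events. Its jumps are at most $\rho\lambda$ in size, and $d\langle\mathcal M\rangle\le\rho\lambda Y\,dt$.

The difference $D=Z-\tilde v$ obeys

$$dD=-Y\big(D-U+v/Y\big)dt-(1-e^{-a_S})(D-U)\,dN_S+d\mathcal M.$$

Write $D=D_0+\xi$, where $\xi(0)=0$ and

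$$d\xi=-Y\xi\,dt-(1-e^{-a_S})\xi\,dN_S+d\mathcal M.$$

The remainder $D_0$ starts in $[-1/Y,\rho\lambda]$ and always moves toward a point of this interval, so it stays there. Hence $|v-\tilde v|\le|\xi|+\rho\lambda+1/Y$.

For $\rho\lambda\le1$, put $\chi=\xi/\sqrt{\rho\lambda}$. Somatic events decrease $\cosh\chi$. Using $e^d-1-d\le d^2$ for $|d|\le1$, the drift of $\cosh\chi$ is at most $Y(\cosh\chi-\chi\sinh\chi)\le Y$. So $\cosh\chi+Y(t_0-t)$ is a nonnegative supermartingale on $[0,t_0]$.

Set $\epsilon=H^{-1/4}$. The maximal inequality gives, for large $H$,

$$\mathbb P\Big(\sup_{t\le t_0}|v-\tilde v|>\epsilon\Big)\le2(1+Yt_0)\,e^{-cH^{1/4}}. \tag{B1}$$

This bound is uniform in the initial state, $a_S$ and $K_S$. It is negligible whenever $t_0$ is bounded by a power of $H$.

### 2. Passage time of the reduced neuron

The generator $\mathcal L$ of Eq. (9) satisfies

$$\mathcal Lv^k=Yk\big[\mu v^{k-1}-(1+\kappa\psi(ka_S))v^k\big]. \tag{B2}$$

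For $0\le v<\mu$, define

$$F(v)=\frac1Y\sum_{k\ge1}\frac{(v/\mu)^k}k\prod_{j=1}^{k-1}\big(1+\kappa\psi(ja_S)\big).$$

Series of this type are known for processes with one-sided jumps [18]; see [19] for inhibitory shot noise with current-based synapses.

The series converges because $\psi(z)\to0$ at infinity, and Eq. (B2) telescopes to $\mathcal LF=1$. Since $\tilde v$ moves upward continuously, Dynkin's formula shows that the mean time to go from $v$ to a level $\theta'\in(v,\mu)$ is $F(\theta')-F(v)$.

Fix a level with $0<\vartheta=\theta'/\mu<1$ in the limit. Multiplied by $a_S$, the logarithm of the $k$th term of $YF(\theta')$ equals

$$\int_0^{ka_S}\log\big[\vartheta(1+\kappa\psi(z))\big]dz+o(1),$$

uniformly for bounded $ka_S$. Once $ka_S$ exceeds a fixed constant, the ratio of successive terms is below $(1+\vartheta)/2$. As $\psi$ decreases, the maximum of the integral over its upper limit is $B(\kappa,\vartheta)$. Therefore

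$$a_S\log[YF(\theta')]\to B(\kappa,\vartheta),\qquad \frac{\log F(\theta')}{\log H}\to\frac{B(\kappa,\vartheta)}{B_0}-1. \tag{B3}$$

Suppose now that $\theta<\mu$ in the limit, and write $B=B(\kappa,\theta/\mu)$. The function $\log F$ is convex in $\log v$, so Eq. (B3) bounds its derivative near $\theta$ by $O(1/a_S)$. Because $\epsilon/a_S\to0$, we have $F(\theta\pm\epsilon)/F(\theta)\to1$.

Suppose also that $B>0$, which means $\mu/(1+\kappa)<\theta$. Choose a level $\theta_1$ with $\max\{V_r,\mu/(1+\kappa)\}<\theta_1<\theta$. Equation (B3) gives $F(\theta_1)/F(\theta)\to0$.

Started from $V_r$, the mean of $\tilde v$ moves monotonically toward $\mu/(1+\kappa\psi(a_S))$. Its variance satisfies

$$\frac d{dt}\operatorname{Var}\tilde v\le-2Y\operatorname{Var}\tilde v+K_Sr_Ia_S^2,$$

and is therefore at most $\kappa a_S/2$. By Chebyshev's inequality, $\mathbb P(\tilde v(t)>\theta_1)\to0$ uniformly in $t$.

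Let $\tilde T$ be the passage time from $V_r$ to $\theta'=\theta\pm\epsilon$, and put $P(t)=\mathbb P(\tilde T>tF(\theta'))$. The Markov property gives

$$\int_t^\infty P=\mathbb E\Big[1-\frac{F\big(\tilde v(tF(\theta'))\big)}{F(\theta')};\ \tilde T>tF(\theta')\Big]=P(t)+o(1),$$

uniformly in $t$. This is a linear differential equation for the left side, with initial value $1+o(1)$. Its solution gives $P(t)\to e^{-t}$.

### 3. Passage time of the full neuron

Let $\theta<\mu$ in the limit. Up to time $t_0$, and outside the event in Eq. (B1), $T$ lies between the passage times of $\tilde v$ to $\theta-\epsilon$ and $\theta+\epsilon$. By Eq. (B3), $F(\theta+\epsilon)$ is bounded by a power of $H$.

Markov's inequality then shows that, from any state, the neuron fires within a time $4F(\theta+\epsilon)$ with probability at least $1/2$. Iterating,

$$\mathbb P\big(T>4jF(\theta+\epsilon)\big)\le2^{-j}. \tag{B4}$$

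If $B<B_0$, Eqs. (B3) and (B4) give $\mathbb ET\to0$. If $0<B<\infty$, the two bounding passage times have the same exponential limit. Hence $T/F(\theta)$ converges to a unit exponential variable, and Eq. (B4) gives convergence of all moments. In particular, $\mathbb ET\to\infty$ if $B_0<B<\infty$.

It remains to treat $\mu\le\theta$, in which case $\kappa>0$ and $B=\infty$. Replacing $\mu$ in Eq. (9) by a larger value $\mu'$ can only raise $\tilde v$. Since $\int_0^\infty\log(1+\kappa\psi)=\infty$, we can choose $\mu'>\theta$ with $B_0<B(\kappa,\theta/\mu')<\infty$. The passage time to $\theta-\epsilon$ then diverges in probability, and Eq. (B1) gives $\mathbb ET\to\infty$.

### 4. Network response

The function $B$ is nondecreasing in both arguments, strictly so where $0<B<\infty$. It is continuous as a function into $[0,\infty]$ on the set where $\kappa>0$ or $\vartheta<1$.

Under Eqs. (3) and (11), $\kappa$ increases strictly from 0 to $\infty$ with $\nu$, while $\theta/\mu$ is nondecreasing. As $\nu\to0$, $\theta/\mu$ tends to $\theta$ if $\nu_X>0$, and equals $\theta(1+g\gamma)$ if $\nu_X=0$. Both values are below 1. Thus $B$ runs from 0 to $\infty$, and Eq. (13) has a unique solution.

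Increasing $\nu_X$ at fixed $\nu$ lowers $\kappa$ and does not raise $\theta/\mu$, so $\nu_*$ increases. Multiplying both $\nu$ and $\nu_X$ by $k>1$ leaves $\mu$ unchanged and multiplies $\kappa$ by $\sqrt k$, so $\nu_*(k\nu_X)<k\nu_*(\nu_X)$.

Since $\theta/\mu\ge\theta$, we have $\kappa\le\kappa_0$, and hence $\nu_*=O(\sqrt{\nu_X})$ at large $\nu_X$. It follows that $\mu\to1$ and $\kappa\to\kappa_0$. This proves (i).

Let $\Phi_K(\nu)$ be the output rate for the inputs of Eq. (3), and let $\nu_K\to\nu$ with $\nu_X+\nu>0$. By the previous subsection,

$$\Phi_K(\nu_K)\to\begin{cases}1/\tau_{rp},&\nu<\nu_*,\\ 0,&\nu>\nu_*.\end{cases}$$

When $\nu_*<1/\tau_{rp}$, no such $\nu$ other than $\nu_*$ can be a limit of fixed points.

For large $K$, $\Phi_K$ is continuous near $\nu_*$. Indeed, the law of the input on a bounded time interval is continuous in total variation as a function of the rates, and Eq. (B4) controls the tail of $T$. The intermediate value theorem then provides fixed points converging to $\nu_*$. This proves (ii).

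At these fixed points $B=B_0>0$, so $T$ is asymptotically exponential, with mean $1/\nu_*-\tau_{rp}$. This gives the CV. Stationarity in Eq. (B2) gives

$$\mathbb E\tilde v^k=\mu^k\prod_{j=1}^k\big(1+\kappa\psi(ja_S)\big)^{-1}.$$

Taking $k=1,2$ and using $\psi(z)=1-z/2+O(z^2)$ yields the other two limits in Eq. (14) for $\tilde v$. They transfer to $v$ by Eq. (B1) at time $t_0=H$, when both processes are within $e^{-H}$ of stationary versions. This proves (iii).

## Appendix C: Synapses of finite duration

### 1. Representation by a random walker

Write $s=\tau_S$ and $\bar n=K(r_E+\gamma r_I)$. We use the path representation of the cable equation [20]. A walker starts at the soma and moves backward in time with generator $\mathcal A$. In the dendrite it is a Brownian motion reflected at 1. Let $L^y(\mathcal T)$ be its occupation density at $y$ during a set of times $\mathcal T$.

A pulse $z=(t,y)$ is open during the window $W_z=[t,t+s]$ of backward time. It absorbs the walker at rate $(a/s)\,dL^y$ during this window, and the leak absorbs it at rate 1.

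Given the pulses, let $w_k$ be the probability of absorption by pulse $k$. The Feynman–Kac formula gives $v=\sum_kw_kE_k$, with $\sum_kw_k\le1$. Let $w_z$ be the same probability for an added pulse $z$. Adding this pulse changes $v$ by at most $w_z$.

The Poisson Poincaré inequality bounds the variance of a functional by the integrated mean square of its change on adding a point. The Mecke formula converts sums over points into integrals over an added point [21]. Together they give the upper bound in

$$f(1-f)\,Q\le\sigma_V^2\le Q,\qquad Q=\mathbb E\sum_kw_k^2=\bar n\int\mathbb Ew_z^2\,dz. \tag{C1}$$

The lower bound is the mean conditional variance given the times and positions of the pulses.

We need three estimates for the walker without absorption.

**(a)** Its density with respect to $\delta_0+\rho\,dx$ is at most 1, by the maximum principle. Hence $\mathbb EL^y(\mathcal T)\le\rho|\mathcal T|$, and $w_z\le\rho a$.

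**(b)** Started at $y$, it accumulates a mean occupation density at least $c\min(y,\sqrt s)$ at $y$ within a time $s$. This follows by comparison with Brownian motion killed outside $(0,2y)$. Applying (a) to a window of length $2s$ and using the strong Markov property,

$$w_z\le\mathbb P(\text{visit }y\text{ during }W_z)\le C(s/y+\sqrt s).$$

**(c)** Before the walker reaches 1, we have $\mathcal Ax=\rho\mathbf 1_{\{0\}}$ and $\mathcal A(x/\rho+x^2/2)=1$. So it reaches a distance $R\le1$ from the soma by time $t$ with probability at most $\rho t/R$. From any point, its mean time to enter $[R,1]$ is at most $R/\rho+R^2/2$.

Define

$$\zeta=\min\{1/2,\ \max(1-\beta,\ 1/2-\beta/4)\}>0.$$

We show next that the lifetime of the walker is $K^{-\zeta+o(1)}$. Below, $\varepsilon>0$ is small and fixed.

### 2. Upper bounds

Let $R=K^{-\zeta+\varepsilon}$. Given the path, the probability of surviving a time interval $\mathcal T$ is at most $e^{-\bar n\mathcal V}$, where

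$$\mathcal V=\int(1-e^{-\mathcal E_z})\,dz,\qquad \mathcal E_z=(a/s)L^y(W_z\cap\mathcal T).$$

Take for $\mathcal T$ an interval of length $R^2$ that begins when the walker is in $[R,1]$. With probability bounded below, the walker stays in the dendrite throughout $\mathcal T$, and then $\int\mathcal E_z\,dz=aR^2$.

Reflected Brownian motion satisfies $\mathbb E\int L^y(\mathcal T')^2dy\le C|\mathcal T'|^{3/2}$ for any interval $\mathcal T'$. By Markov's inequality, with probability still bounded below, we also have

$$\int\mathcal E_z^2\,dz\le C\,\frac{a^2R^2}s\min(\sqrt s,R).$$

On this event, $1-e^{-\mathcal E}\ge\mathcal E/(1+\mathcal E)$ and the Cauchy–Schwarz inequality give

$$\bar n\mathcal V\ge\bar n\,\frac{(\int\mathcal E)^2}{\int\mathcal E+\int\mathcal E^2}\ge c\,\bar n\min\big\{aR^2,\ \max(\sqrt s\,R^2,\ sR)\big\}\ge K^{\varepsilon+o(1)}.$$

By (c), each block of time of length $CR$ contains such an interval with probability bounded below, whatever the starting point. Taking $K^\varepsilon$ blocks, we obtain for large $K$

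$$\mathbb P(\text{lifetime}>T_+)\le e^{-K^{\varepsilon/2}},\qquad T_+=CK^{-\zeta+2\varepsilon}. \tag{C2}$$

In particular, absorption by the leak has vanishing probability, so $\bar v\to f$.

Let $w_k^+$ be the probability of absorption by pulse $k$ before $T_+$. Since $w_k^2-(w_k^+)^2\le2(w_k-w_k^+)$, replacing $w_k$ by $w_k^+$ changes $Q$ by at most $2e^{-K^{\varepsilon/2}}$. There are three cases.

- For $\beta\le1/2$, (a) gives $w_k^+\le\rho aT_+/s$. Hence $Q\le K^{\beta-1/2+2\varepsilon+o(1)}$.
- For $1/2\le\beta\le2/3$, we use $Q\le1$.
- For $\beta\ge2/3$, we use (b). Pulses with $y>\sqrt s$ contribute at most $C\sqrt s$, which is at most $K^{-\alpha+o(1)}$ because $\beta<2$. The others contribute at most

$$\bar n(T_++s)\int_0^\infty\min(1,Cs/y)^2dy\le C\bar n(T_++s)s=K^{-\alpha+2\varepsilon+o(1)}.$$

### 3. Lower bounds

Let $T_-=K^{-\zeta-\varepsilon}$. If $\beta>1/2$, take $\varepsilon<\beta-\zeta$, so that $s\le T_-$ for large $K$.

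We first show that the walker survives until $T_-$ with probability $1-o(1)$. Absorption by the leak has probability at most $T_-$. By (c), reaching the distance $K^{-\zeta}$ has probability at most $\rho K^{-\varepsilon}$. For pulses closer than this distance, a union bound using (a) or (b) gives

$$\rho\,\bar naK^{-\zeta}T_-\quad(\beta\le1/2),\qquad C\bar nT_-\big(s\log K+K^{-\zeta}\sqrt s\big)\quad(\beta>1/2).$$

Both quantities are at most $K^{-\varepsilon+o(1)}$.

Put $d=\min(s,T_-)$, and fix a small constant $c_2$. Consider the pulses with $c_2d\le y\le2c_2d$ whose window overlaps $[0,T_-]$ for a time at least $d/2$. They form a set of measure $c_2sT_-$.

For each such pulse, the walker without absorption is at the soma at the start of the overlap with probability $1-o(1)$, by Eq. (A3) with $G=0$. By (c), it then reaches $y$ within a time $d/4$ with probability at least $1/2$. By Brownian scaling, it next accumulates occupation density at least $y$ at that point, within a time $y^2\le d/4$, with probability bounded below.

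Intersecting this event with survival in the absence of the added pulse gives $\mathbb Ew_z\ge c\min(1,ad/s)$. By Eq. (C1) and Jensen's inequality,

$$Q\ge c\,\bar nsT_-\min(1,ad/s)^2.$$

For $\beta\le1/2$ we have $d=T_-$, and the right side is $K^{\beta-1/2-3\varepsilon+o(1)}$. For $\beta>1/2$ we have $d=s$, and it is $K^{1-\beta-\zeta-\varepsilon+o(1)}=K^{-\alpha-\varepsilon+o(1)}$. Letting $\varepsilon\to0$ in the upper and lower bounds proves Eq. (17).

### 4. Large depolarizations outside the window

Assume $a\to0$. By Eq. (C2) and Markov's inequality, $v\le\sum_kw_k^+E_k+\delta/3$, except with a probability smaller than any power of $K$.

If $\beta>2/3$, set aside the pulses with $y\le sK^\varepsilon$ whose window meets $[0,T_+]$. Their number is Poisson with mean $K^{-\alpha+3\varepsilon+o(1)}\le K^{-c}$, and each has weight at most $\rho a$. Their total weight therefore exceeds $\delta/3$ with probability at most $K^{-c\delta/(3\rho a)}$, which is smaller than any power of $K$.

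By (b), all remaining weights $w_k^+$ are at most $K^{-c}$. If $\beta<1/2$, the same holds for every weight by (a), and no pulse needs to be set aside.

Given the times and positions, the $E_k$ are independent. The squares of the remaining weights sum to at most $K^{-c}$, so Hoeffding's inequality bounds the probability that $\sum w_k^+(E_k-f)>\delta/3$ by $\exp(-2\delta^2K^c/9)$. Since $\sum w_k^+\le1$, this completes the proof of Result 3.
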